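# NEARLY OPTIMAL SAMPLING OF THE SPHERE FOR CONVEX PROBABILISTIC CONSTRAINTS WITH GAUSSIAN AND RELATED ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical-radial decomposition turns values and gradients of probability functions into integrals over the unit sphere. We determine how many directions must be sampled, in the worst case, to compute a failure probability of order $\alpha$ with an error of a small fixed fraction of $\alpha$. The constraint is convex in the random vector, holds strictly at the center of the distribution, and is known only through evaluations. The distribution is elliptical in dimension $m\ge3$, and its radius has a positive continuous density and a nondecreasing generalized failure rate, as in the Gaussian and Student cases. In standardized coordinates, take a centered ball and a half-space whose complements both have probability $\alpha$, and let $1/N$ be the fraction of the surface of the ball lying outside the half-space. Every randomized adaptive scheme needs at least $N/2$ directions. We construct an unbiased branching scheme that needs $N^{1+o(1)}$, uniformly in the dimension and the distribution. In the Gaussian case, under a polynomial growth condition, it also delivers the gradient, at an extra factor polynomial in $m$ and $\log(1/\alpha)$. For Gaussian vectors and $\alpha=e^{-\kappa m}$, all schemes that fix their directions in advance, including quasi–Monte Carlo designs, are exponentially more expensive. For Student vectors and failure probabilities below $1/2$, uniform sampling already has bounded relative variance, and we find the best dimension-free bound.

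**Key words.** probabilistic constraints, spherical-radial decomposition, gradients of probability functions, rare events, oracle complexity

**AMS subject classifications.** 90C15, 65C05, 65Y20, 52A40

## 1. Introduction.

A decision $x\in\mathbb R^n$ satisfies a probabilistic constraint with safety level $p$ if

$$\varphi(x):=\mathbb P(g(x,\xi)\le0)\ge p, \tag{1.1}$$

where $\xi$ is an $m$-dimensional random vector. The admitted risk $\alpha=1-p$ is usually small, and an approximation of $\varphi(x)$ is informative only if its error is small compared with $\alpha$. Crude Monte Carlo simulation then takes of the order of $1/\alpha$ evaluations of $g$. This paper determines how much of that effort can be saved when $g$ is convex in the random vector.

We work in the setting of van Ackooij and Henrion [17]. The function $g$ is continuously differentiable and convex in its second argument, and $g(x,0)<0$. The vector $\xi$ is elliptically distributed. After absorbing an affine map into $g$, we may write $\xi=\eta\zeta$, where $\zeta$ has the uniform law $\sigma$ on the sphere $\mathbb S^{m-1}$ and $\eta$ is an independent radius with density $f_\eta$ and tail $\bar F(r):=\mathbb P(\eta>r)$. For fixed $x$ put

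$$K:=\{z\mid g(x,z)\le0\},\qquad \rho(v):=\sup\{r\ge0\mid rv\in K\},\qquad q(v):=\bar F(\rho(v)),$$

with $\bar F(\infty)=0$. The failure probability is

$$a:=1-\varphi(x)=\int q\,d\sigma. \tag{1.2}$$

For Gaussian and Student vectors, and under growth conditions on $\nabla_xg$, it is proved in [17, Theorems 3.10 and 4.7] that

$$\nabla\varphi(x)=\int G\,d\sigma,\qquad G(v):=-\frac{f_\eta(\rho(v))\,\nabla_xg(x,\rho(v)v)}{\langle\nabla_zg(x,\rho(v)v),v\rangle}, \tag{1.3}$$

where $G(v):=0$ if $\rho(v)=\infty$. Thus one set of directions serves for both the value and the gradient. It is also shown in [17] that uniform sampling of (1.2) never has a larger variance than crude Monte Carlo. Deák's scheme [9] and quasi–Monte Carlo (QMC) designs [4] are proposed there for further gains, and the numerical efficiency of the approach is left open. We ask how many directions are needed and how they should be chosen.

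Throughout the paper we assume that $0<\alpha\le1/8$ and that

**(H)** $m\ge3$, $f_\eta$ is continuous and positive on $(0,\infty)$, and $rf_\eta(r)/\bar F(r)$ is nondecreasing.

The last condition says that $u\mapsto\log\bar F(e^u)$ is concave. It holds whenever $\log\eta$ has a log-concave density, in particular for Gaussian and Student vectors. Let $c(s):=\sigma\{v\mid v_1>s\}$ be the measure of a spherical cap, and define $0<\beta<R$ and $N$ by

$$\mathbb P(\xi_1>\beta)=\mathbb P(\|\xi\|>R)=\alpha,\qquad N:=\frac1{c(\beta/R)}. \tag{1.4}$$

Let $\operatorname{comp}(\alpha,\varepsilon)$ be the least number of directions with which every failure probability $a\le3\alpha$ can be computed up to the error $\varepsilon\alpha$ (Definition 2.1). Our main result is that, for $0<\varepsilon\le1/5$ and $0<\delta\le1$,

$$\frac N2\ \le\ \operatorname{comp}(\alpha,\varepsilon)\ \le\ N^{1+\delta}\,(2/\varepsilon)^{C(\delta)}. \tag{1.5}$$

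The constant $C(\delta)$ does not depend on the dimension, the distribution, or the safety level. The lower bound holds for all randomized adaptive methods. The upper bound comes from a branching random walk on the sphere, which integrates (1.2) and (1.3) simultaneously.

For a Gaussian vector and $\alpha=e^{-\kappa m}$, the costs are as follows (Theorem 5.2). Here $s>1$ solves $s-1-\log s=2\kappa$, and the numerical exponents are rounded.

| | crude Monte Carlo | best directions fixed in advance | best adaptive directions |
|---|---|---|---|
| $\lim_{m\to\infty} m^{-1}\log(\text{cost})$ | $\kappa$ | $\frac12\log(1+2\kappa)$ | $\frac12\log\frac{s}{1+\log s}$ |
| cost for $\kappa=0.1$ | $\alpha^{-1}$ | $\alpha^{-0.91}$ | $\alpha^{-0.60}$ |
| cost for $\kappa=1$ | $\alpha^{-1}$ | $\alpha^{-0.55}$ | $\alpha^{-0.29}$ |

Independent uniform directions attain the middle column. In this regime, therefore, no QMC design improves the worst-case exponent, whereas adaptivity does.

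Formula (1.3) has been extended to inequality systems and nonsmooth data [12, 18]. The closest work on its efficiency is by Henrion, Stadler, and Wechsung [13], who bound the variance of uniform sampling in terms of the extreme values of $\rho$. Wang and Stadler [19] modify the decomposition for infinite dimension. Small failure probabilities can be computed efficiently when $K$ is a polyhedron with a short explicit list of facets [16]. Volume algorithms [8] control the relative error of $\varphi(x)$, but not that of $1-\varphi(x)$, and sampling from an inflated distribution [15] gives conservative approximations of (1.1).

Our scheme belongs to the family of splitting methods [1, 11] and of directional importance sampling [3]. Its nearest relative is the sequential method of Cheng et al. [7], which moves directions by Markov chains while an inflated variance is reduced. We know of no earlier matching upper and lower bounds for general convex $K$. Our proofs use a comparison going back to Landau and Shepp [14], a truncation of weights in the spirit of Chatterjee and Diaconis [6], and the rearrangement inequality of Baernstein and Taylor [2], which Wu, Barnes, and Özgür [20] applied in a related way in information theory.

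Section 2 proves the lower bound. Section 3 identifies the worst case of uniform sampling. Section 4 constructs and analyzes the branching scheme, and section 5 treats Gaussian and Student distributions.

## 2. A lower bound for arbitrary sampling schemes.

We let a method learn as much as possible from each direction, so that the bound covers point evaluations as well as exact line searches.

**DEFINITION 2.1.** *Fix $x$. Let $\mathcal G_\alpha$ be the class of continuously differentiable functions $g$ that are convex in the second argument and satisfy $g(x,0)<0$ and $a\le3\alpha$.*

*A* scheme *selects directions $v\in\mathbb S^{m-1}$ one after another, using randomization and all earlier observations. For each direction it observes $g(x,\cdot)$ and $\nabla g(x,\cdot)$ on the whole ray $\mathbb R_+v$. It finally returns a number $\hat a$. Its* cost *is the supremum over $\mathcal G_\alpha$ of the expected number of directions.*

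*We write $\operatorname{comp}(\alpha,\varepsilon)$ for the infimum of the costs of all schemes with*

$$\mathbb P(|\hat a-a|\le\varepsilon\alpha)\ge3/4\qquad\forall g\in\mathcal G_\alpha. \tag{2.1}$$

*We write $\operatorname{comp}^{\rm fix}(\alpha,\varepsilon)$ for the same infimum over schemes that select all directions, possibly at random, before the first observation.*

Hiding a random cap is a standard source of lower bounds for convex bodies; see, e.g., [5]. The next lemma does this without letting the values of $g$ elsewhere reveal the cap.

**LEMMA 2.2.** *Let $\pi:\mathbb R^m\to\mathbb R$ be convex and continuously differentiable with $\pi(0)<0$. Let $\theta\in\mathbb S^{m-1}$ and $0<\Delta<\beta/2$. There are continuously differentiable convex functions $g_0,g_1$ on $\mathbb R^m$, negative at the origin, such that:*

1. *$g_0$ is determined by $\pi$ and $\Delta$, and $\{g_0\le0\}=\{\pi\le0\}$.*
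2. *$g_1(z)>0$ whenever $\pi(z)>0$ or $\langle\theta,z\rangle>\beta$.*
3. *The two functions and their gradients coincide outside*
$$W:=\{z\mid\langle\theta,z\rangle>\beta-2\Delta,\ \ \pi(z)<\langle\theta,z\rangle-\beta+\Delta\}.$$

*Proof.* Let $\psi(t)$ equal $0$ for $t\le-1$, $(1+t)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. This function is convex and continuously differentiable, with $0\le\psi'\le1$ and $\psi(t)\ge\max\{0,t\}$. Put $l(z):=(\langle\theta,z\rangle-\beta)/\Delta$ and

$$g_0:=\psi(1+\pi/\Delta)-1,\qquad g_1:=g_0+\psi(l-g_0).$$

The map $(u,w)\mapsto u+\psi(w-u)$ is convex and nondecreasing in both arguments, so $g_0$ and $g_1$ are convex. The function $g_0$ has the sign of $\pi$, and $g_1\ge\max\{g_0,l\}$. This gives statements 1 and 2. Since $g_0\ge\max\{-1,\pi/\Delta\}$, we have $l-g_0\le-1$ outside $W$, which gives statement 3. Finally, $0\notin W$, so $g_1(0)=g_0(0)<0$. ∎

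**THEOREM 2.3.** *If $0<\varepsilon\le1/5$, then $\operatorname{comp}(\alpha,\varepsilon)\ge N/2$.*

*Proof.* Apply Lemma 2.2 with $\pi(z):=(\|z\|^2-R^2)/\Delta$, and regard $g_0,g_1$ as constraints that do not depend on $x$. The failure probability of $g_0$ is $\alpha$. Since $\mathbb P(\|\xi\|>R,\ \xi_1>\beta)\le\alpha/2$, the failure probability $a_1$ of $g_1$ satisfies

$$\tfrac32\alpha\le a_1\le\alpha+\mathbb P(\xi_1>\beta-2\Delta).$$

For small $\Delta$, both functions belong to $\mathcal G_\alpha$, and no number is within $\varepsilon\alpha$ of both failure probabilities.

Every $z\in W$ satisfies $\|z\|^2-R^2<\Delta\|z\|$, and hence $\|z\|<R+\Delta$. So the ray $\mathbb R_+v$ meets $W$ only if $\langle\theta,v\rangle>(\beta-2\Delta)/(R+\Delta)$.

Draw $\theta$ uniformly, and run a scheme satisfying (2.1) on $g_0$ and on $g_1$ with the same internal randomness. With probability at least $1/2$ both outputs are accurate, and then they differ. They can differ only if some ray of the run on $g_0$ meets $W$. That run is independent of $\theta$. Consequently,

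$$\frac12\le\text{cost}\cdot c\Big(\frac{\beta-2\Delta}{R+\Delta}\Big).$$

Let $\Delta\downarrow0$. ∎

## 3. Half-spaces as the worst case of uniform sampling.

In this section and the next, $K$ may be any closed convex set with $0$ in its interior. Finite and infinite systems of convex inequalities are therefore included. Put

$$A(r):=\{v\in\mathbb S^{m-1}\mid rv\notin K\}=\{v\mid\rho(v)<r\}.$$

The following lemma is essentially due to Landau and Shepp [14]. Its proof uses the isoperimetric inequality on the sphere [10]: among sets of given measure, a cap has the smallest geodesic neighborhood of any given radius.

**LEMMA 3.1.** *Let $d,r>0$. If $\sigma(A(r))>c(d/r)$, then $\sigma(A(r'))\ge c(d/r')$ for all $r'>r$.*

*Proof.* The claim is clear if $\sigma(A(r))\ge1/2$. Otherwise $\sigma(A(r))=c(d_0/r)$ with $0<d_0<\min\{d,r\}$. The complement of $K$ is a union of half-spaces $\{z\mid\langle\theta,z\rangle>y\}$ with $\|\theta\|=1$ and $y>0$. Those with $y<r$ contribute caps of angular radius $\arccos(y/r)$, whose union is $A(r)$. Comparing measures shows that $y\ge d_0$.

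When $r$ is replaced by $r'$, the radius of such a cap grows by $\arccos(y/r')-\arccos(y/r)$. Differentiation shows that this quantity increases with $y$. Hence $A(r')$ contains the neighborhood of $A(r)$ of radius $\arccos(d_0/r')-\arccos(d_0/r)$. The isoperimetric inequality gives $\sigma(A(r'))\ge c(d_0/r')\ge c(d/r')$. ∎

**PROPOSITION 3.2.** *Let $d>0$ and $a\le\mathbb P(\xi_1>d)$. Let $q_H$ be the integrand in (1.2) for the half-space $H=\{z\mid z_1\le d\}$. Then, for $r>0$ and $t=\bar F(r)$,*

$$\int(q-t)_+\,d\sigma\le\int(q_H-t)_+\,d\sigma=\mathbb P(\xi_1>d,\ \|\xi\|\le r). \tag{3.1}$$

*In particular, among all $K$ with a given failure probability $a\in(0,1/2)$, half-spaces maximize the variance of $q(\zeta)$.*

*Proof.* By Fubini's theorem,

$$\int(q-t)_+\,d\sigma=\mathbb P(\xi\notin K,\ \|\xi\|\le r)=\int_0^r\sigma(A(u))f_\eta(u)\,du,$$

and likewise for $H$. The function $u\mapsto[\sigma(A(u))-c(d/u)]f_\eta(u)$ has a nonpositive integral over $(0,\infty)$. By Lemma 3.1, it stays nonnegative once it has been positive. Its integral over $(0,r)$ is therefore nonpositive, which is (3.1). The last claim follows from $q^2=2\int_0^1(q-t)_+\,dt$. ∎

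This is the sharp form, for convex sets, of the variance inequality [17, (1.5)].

## 4. A branching scheme of nearly optimal cost.

The proof of Theorem 2.3 suggests looking for violations of the constraint at radius $R$, where they are much more frequent than under the law of $\xi$. We then follow them inward to the radii that carry the failure probability.

Fix an integer $b\ge2$. For $j\ge0$ put $\alpha_j:=\alpha b^j$ and $A_j:=\{v\mid q(v)>\alpha_j\}$. The sets

$$E_0:=\mathbb S^{m-1}\setminus A_1,\qquad E_j:=A_j\setminus A_{j+1}\quad(j\ge1)$$

partition the sphere, and only finitely many are nonempty. If $\alpha_j<1$, define $r_j$ by $\bar F(r_j)=\alpha_j$. Then $r_0=R$ and $A_j=A(r_j)$. If $\alpha_{j+1}<1$, put $\tau_j:=r_{j+1}/r_j\in(0,1)$.

Let $P_\tau(v,\cdot)$ be the uniform law on the cap $\{v'\mid\langle v,v'\rangle\ge\tau\}$. We also write $P_\tau$ for the associated averaging operator, which is symmetric with respect to $\sigma$. For $v\in A_{j+1}$ and $v'\in A_j$ define

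$$w_j(v,v'):=\begin{cases}1&\text{if }2\langle v,v'\rangle v-v'\in A_j,\\ 2&\text{otherwise.}\end{cases}$$

For all other pairs put $w_j(v,v'):=0$.

**DEFINITION 4.1.** *A* tree *of weighted directions is generated as follows.*

1. *The root is drawn from $\sigma$. It has depth $0$ and weight $1$.*
2. *If $\alpha_{j+1}<1$, every node $v'$ of depth $j$ that lies in $A_j$ draws $b$ independent directions from $P_{\tau_j}(v',\cdot)$.*
3. *Each drawn direction $v$ that lies in $A_{j+1}$ becomes a node of depth $j+1$. Its weight is that of $v'$ multiplied by $w_j(v,v')/b$.*

*For a function $h$ on the sphere, $Z(h)$ is the sum of $\mathrm{weight}(v)\,h(v)$ over all $j\ge0$ and all nodes $v$ of depth $j$ that lie in $E_j$.*

The tree does not depend on $h$, and building it requires only membership tests for $K$.

**LEMMA 4.2.** *The operator $T_jf(v'):=\int w_j(v,v')f(v)\,P_{\tau_j}(v',dv)$ satisfies*

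$$\int T_jf\,d\sigma=\int_{A_{j+1}}f\,d\sigma,\qquad 0\le T_jf\le2P_{\tau_j}f\qquad(f\ge0). \tag{4.1}$$

*Moreover, $\mathbb EZ(h)=\int h\,d\sigma$ for every integrable $h$.*

*Proof.* Let $v\in A_{j+1}$ and $\langle v,v'\rangle\ge\tau_j$, and let $v'':=2\langle v,v'\rangle v-v'$ be the mirror image of $v'$ in the axis through $v$. The midpoint of $r_jv'$ and $r_jv''$ is $r_j\langle v,v'\rangle v$. It lies outside $K$, because $r_j\langle v,v'\rangle\ge r_{j+1}>\rho(v)$. By convexity, at least one of $v',v''$ belongs to $A_j$. Hence

$$w_j(v,v')+w_j(v,v'')=2.$$

The reflection preserves $P_{\tau_j}(v,\cdot)$, so $\int w_j(v,v')P_{\tau_j}(v,dv')=1$. The symmetry of $P_{\tau_j}$ now gives the identity in (4.1). The inequality follows from $0\le w_j\le2$.

Given the root $v'$, the expected contribution of depth $i$ to $Z(h)$ is $T_0\cdots T_{i-1}(h\mathbb I_{E_i})(v')$. Since $T_jf$ vanishes outside $A_j$, repeated use of (4.1) shows that its mean is $\int_{E_i}h\,d\sigma$. Sum over $i$. ∎

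**LEMMA 4.3.** *If $a\le3\alpha$, the expected number of directions examined for one tree is at most $1+12b$.*

*Proof.* Each $P_{\tau_j}$ preserves $\sigma$. By induction, the expected number of nodes of depth $j$ in a set $V$ is at most $b^j\sigma(V)$. The expected number of branching nodes is therefore at most

$$\sum_jb^j\sigma(A_j)=\int\sum_{j:\ b^j<q(v)/\alpha}b^j\,d\sigma(v)\le\frac{2a}\alpha\le6.$$

Each of them requires $b$ draws and at most $b$ mirror images. ∎

For the error analysis we measure the size of caps on the scales

$$D(s):=-\frac{m-1}2\log(1-s^2),\qquad S(s):=\sqrt{D(s)}\qquad(0\le s<1).$$

The following facts are proved in the appendix.

**LEMMA 4.4.** *Let $s,s'\in[0,1)$.*

1. *$e^{-(S(s)+2)^2}\le c(s)\le\frac12e^{-D(s)}$, and $c(s)e^{D(s)}$ is nonincreasing.*
2. *If $s\le s'$ and $0\le\tau\le1$, then $S(\tau s')-S(\tau s)\le S(s')-S(s)$.*
3. *$S(s+(1-s)s')\le S(s)+S(s')$.*

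The next lemma is the central estimate. It says that one step of $P_\tau$ spreads any density at least as much as it spreads a cap, whose threshold drops from $s$ to about $\tau s$.

**LEMMA 4.5.** *Let $s\in[0,1)$, $\tau\in(0,1)$, $u\ge0$, and $t\ge1$. Suppose that $0\le f\le\exp((S(s)+u)^2)$ and $\int f\,d\sigma\le1$. Then*

$$\int(2P_\tau f-\Theta)_+\,d\sigma\le6e^{-t},\qquad\text{where}\quad\Theta:=\exp\big((S(\tau s)+u+6\sqrt t)^2\big).$$

*Proof.* Define $s'$ and $y$ by

$$S(s')=S(s)+u,\qquad S(y)=S(\tau s)+u+\tfrac72\sqrt t.$$

By Lemma 4.4(1), $f\le1/c(s')$ and $\Theta\ge2\exp((S(y)+2)^2)\ge2/c(y)$. Thus $V:=\{2P_\tau f>\Theta\}$ has measure at most $c(y)$. Choose a set $A$ of measure $c(s')$ on which $P_\tau\mathbb I_V$ is at least as large as on the complement of $A$. Since $0\le f\le1/\sigma(A)$ and $\int f\,d\sigma\le1$,

$$\frac12\int(2P_\tau f-\Theta)_+\,d\sigma\le\int f\,P_\tau\mathbb I_V\,d\sigma\le\frac1{\sigma(A)}\int_AP_\tau\mathbb I_V\,d\sigma. \tag{4.2}$$

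The rearrangement inequality of [2] states that the product measure of $\{(v,v')\in A\times V\mid\langle v,v'\rangle\ge\tau\}$ does not decrease when $A$ and $V$ are replaced by concentric caps of the same measures. Hence (4.2) is at most $\mathbb P(v_1'>y)$, where $v$ is uniform on $\{v_1>s'\}$ and $v'$ is drawn from $P_\tau(v,\cdot)$.

Write $X:=v_1$ and $Y:=\langle v,v'\rangle$. With $\omega$ a coordinate of a uniform point of $\mathbb S^{m-2}$,

$$v_1'=XY+\sqrt{(1-X^2)(1-Y^2)}\;\omega\le XY+(1-XY)|\omega|. \tag{4.3}$$

Because $ce^D$ is nonincreasing, each of the inequalities $D(X)\le D(s')+t$ and $D(Y)\le D(\tau)+t$ fails with probability at most $e^{-t}$. Formula (A.1) in dimension $m-1$ gives

$$\mathbb P(|\omega|>w)\le(1-w^2)^{(m-2)/2}\le e^{-D(w)/2},$$

so $D(|\omega|)\le2t$ also fails with probability at most $e^{-t}$.

Suppose that all three inequalities hold. Two applications of Lemma 4.4(2) give

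$$S(XY)\le S(\tau s)+[S(X)-S(s)]+[S(Y)-S(\tau)]\le S(\tau s)+u+2\sqrt t.$$

Together with $S(|\omega|)\le\sqrt{2t}$, (4.3), and Lemma 4.4(3), this yields $v_1'\le y$. Thus $\mathbb P(v_1'>y)\le3e^{-t}$. ∎

The monotonicity in (H) enters through the next two lemmas. For $0\le\ell<\log(1/\alpha)$ define $r(\ell)$ by $\bar F(r(\ell))=\alpha e^\ell$. The function $\log r(\ell)$ is concave, being the inverse of a decreasing concave function. Moreover, $D$ is a power series with nonnegative coefficients, and sums of log-convex functions are log-convex. Therefore, for every $d>0$,

$$\ell\mapsto D(d/r(\ell))\ \text{ is log-convex on the interval where }r(\ell)>d. \tag{4.4}$$

**LEMMA 4.6.** *Let $i\ge1$ and $\alpha_i<1$, and define $s_i\in[0,1)$ by $c(s_i)=b^{-i}$. Then*

$$D(s_ir_i/r_j)\le\log N+j\log b\qquad(0\le j\le i).$$

*Proof.* Put $d:=s_ir_i$. We may assume that $d>0$. From $\mathbb P(\xi_1>d)\ge\bar F(r_i)c(s_i)=\alpha$ we obtain $d\le\beta$. Lemma 4.4(1) gives $D(d/r_0)\le D(\beta/R)\le\log N$ and $D(d/r_i)\le i\log b$. Since $r_j=r(j\log b)$, the claim follows from the convexity of the function in (4.4). ∎

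**LEMMA 4.7.** *Let $a\le3\alpha$ and $\Lambda\ge\max\{4,\log N\}$. Then*

$$\int_{\{q>\alpha e^{35\Lambda}\}}q\,d\sigma\le\alpha e^{-34\Lambda}.$$

*Proof.* We may assume that $\alpha e^{35\Lambda}<1$. Choose $d\in(0,\beta)$ with $\mathbb P(\xi_1>d)=3\alpha$, and put $s(\ell):=d/r(\ell)$. We claim that

$$c(s(\ell))\le\tfrac12e^{-2\ell}\qquad(34\Lambda\le\ell<\log(1/\alpha)). \tag{4.5}$$

Only the case $s(\ell)<1$ needs a proof. Put $\ell_1:=17\Lambda$. From $3\alpha\ge\bar F(r(\ell_1))c(s(\ell_1))$ and Lemma 4.4(1) we obtain $(S(s(\ell_1))+2)^2\ge16\Lambda$. Hence $D(s(\ell_1))\ge9\Lambda$, whereas $D(s(0))\le\Lambda$. With $y:=\ell/\ell_1\ge2$, property (4.4) gives

$$D(s(\ell))\ge9^y\Lambda\ge34y\Lambda=2\ell.$$

This proves (4.5).

For the half-space $H=\{z_1\le d\}$ we have $\sigma\{q_H>\alpha e^\ell\}=c(s(\ell))$. Proposition 3.2 and (4.5) therefore give

$$\int(q-\alpha e^{34\Lambda})_+\,d\sigma\le\int_{34\Lambda}^\infty\alpha e^\ell\cdot\tfrac12e^{-2\ell}\,d\ell=\tfrac12\alpha e^{-34\Lambda}.$$

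Finally, $q\le2(q-\alpha e^{34\Lambda})$ wherever $q>\alpha e^{35\Lambda}$. ∎

These estimates combine to give the upper bound.

**THEOREM 4.8.** *For every $\delta\in(0,1]$ there is a constant $C(\delta)$ with the following property. Assume* (H)*, $0<\alpha\le1/8$, and $0<\varepsilon\le1$. Then there are integers $b\ge2$ and $J\ge1$, depending only on $\delta$, $\varepsilon$, and $N$, such that for every closed convex $K$ with $0\in\operatorname{int}K$ and $a\le3\alpha$:*

1. *The expected number of directions examined for $J$ independent trees is at most $N^{1+\delta}(2/\varepsilon)^{C(\delta)}$.*
2. *Let $h$ be a measurable function on the sphere, with values in a Euclidean space, such that $\|h\|\le\max\{q,\alpha\}$. The average $\bar Z(h)$ of $Z(h)$ over the $J$ trees is unbiased and satisfies*
$$\mathbb E\,\Big\|\bar Z(h)-\int h\,d\sigma\Big\|\le\varepsilon\alpha.$$

*Proof.* In this proof, $C$ denotes constants depending only on $\delta$. Put

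$$\lambda:=\frac\delta{44},\quad\Lambda:=4+\log\frac N\varepsilon,\quad b:=\lceil e^{\lambda^2\Lambda}\rceil,\quad k:=\Big\lceil\frac{35}{\lambda^2}\Big\rceil,\quad t:=\log\frac{144k^2}\varepsilon.$$

Then $b^k\ge e^{35\Lambda}$, $\log b\le\lambda^2\Lambda+1$, and $k\log b\le36\Lambda+k$. We split $Z(h)$ into a part with controlled second moment and a part with small first moment. The split is used only in the analysis.

*Step 1: Truncated densities.* Fix $1\le i\le k$ with $E_i\ne\emptyset$. With $s_i$ as in Lemma 4.6, put

$$\Theta_j:=\exp\Big(\big(S(s_ir_i/r_j)+2+\sqrt{\log b}+6(i-j)\sqrt t\,\big)^2\Big)\qquad(0\le j\le i),$$

and define

$$f_i:=\frac{q\,\mathbb I_{E_i}}{3\alpha},\qquad f_j:=\min\{T_jf_{j+1},\Theta_j\}\quad(j=i-1,\dots,0).$$

By (4.1), all $f_j$ have integral at most one. By Lemma 4.4(1), $f_i\le b^{i+1}=b/c(s_i)\le\Theta_i$. We may thus apply Lemma 4.5 to each $f_{j+1}$, with $s=s_ir_i/r_{j+1}$ and $\tau=\tau_j$. In view of (4.1), each truncation removes mass at most $6e^{-t}$, so

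$$\int f_i\,d\sigma-\int f_0\,d\sigma\le6ke^{-t}. \tag{4.6}$$

Next, $U:=2+\sqrt{\log b}+6k\sqrt t$ satisfies $U^2\le3\lambda^2\Lambda+Ct$. Use $(S+U)^2\le(1+\lambda)S^2+2U^2/\lambda$, Lemma 4.6, and $\log N+j\log b\le37\Lambda+k$. This gives

$$f_j\le\Theta_j\le Bb^j,\qquad B:=N\exp(43\lambda\Lambda+Ct). \tag{4.7}$$

*Step 2: Second moments.* Write $f_j=d_j\,T_jf_{j+1}$ with functions $0\le d_j\le1$. For a node of depth $i$ put $Y_i(v):=f_i(v)$. For a node $v'$ of depth $j<i$ with draws $v^1,\dots,v^b$ put

$$Y_j(v'):=\frac{d_j(v')}b\sum_{l=1}^bw_j(v^l,v')\,Y_{j+1}(v^l).$$

Discarded draws contribute zero, and $Y_0:=0$ for a root outside $A_0$. By induction, $Y_j(v')$ has conditional mean $f_j(v')$ given the direction $v'$. Let $M_j(v')$ be its conditional second moment. The $b$ summands are conditionally independent and $w_j^2\le2w_j$, so

$$M_j\le f_j^2+\frac2b\,T_jM_{j+1},\qquad M_i=f_i^2.$$

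Integrating and using (4.1) and (4.7), we find

$$\mathbb EY_0^2\le\sum_{j=0}^i\Big(\frac2b\Big)^j\int f_j^2\,d\sigma\le2^{k+1}B. \tag{4.8}$$

*Step 3: The error.* Obtain $Z'$ from $Z(h)$ as follows. Keep the term of depth $0$, and delete all terms of depth greater than $k$. For $1\le i\le k$, multiply each term of depth $i$ by the factors $d_0,\dots,d_{i-1}$ constructed for this $i$, evaluated at the ancestors of the node.

We have $\|h\|\le\alpha b$ on $E_0$ and $\|h\|\le q$ on every other $E_i$. In particular, the contribution of depth $i\ge1$ to $Z'$ has norm at most $3\alpha Y_0$. By (4.8) and $b^2\le4B$,

$$(\mathbb E\|Z'\|^2)^{1/2}\le\alpha b+3\alpha k\sqrt{2^{k+1}B}\le C\alpha\sqrt B.$$

The remainder $Z'':=Z(h)-Z'$ is a combination of values of $h$ with nonnegative coefficients. Bounding $\|h\|$ by $q$ and using (4.6) and Lemmas 4.2 and 4.7, we obtain

$$\mathbb E\|Z''\|\le3\alpha k\cdot6ke^{-t}+\int_{A_{k+1}}q\,d\sigma\le\frac{\varepsilon\alpha}8+\alpha e^{-34\Lambda}\le\frac{\varepsilon\alpha}4.$$

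Since $Z(h)$ is unbiased,

$$\mathbb E\,\Big\|\bar Z(h)-\int h\,d\sigma\Big\|\le\Big(\frac{\mathbb E\|Z'\|^2}J\Big)^{1/2}+2\,\mathbb E\|Z''\|\le\varepsilon\alpha$$

for $J:=\lceil CB/\varepsilon^2\rceil$ with $C$ large enough.

*Step 4: The cost.* By Lemma 4.3, the expected number of directions is at most

$$13bJ\le CN\varepsilon^{-2}\exp(44\lambda\Lambda+Ct)\le N^{1+\delta}(2/\varepsilon)^{C(\delta)}.\qquad∎$$

**COROLLARY 4.9.** *Under* (H)*, the bounds (1.5) hold for $0<\alpha\le1/8$, $0<\varepsilon\le1/5$, and $0<\delta\le1$.*

*Proof.* The lower bound is Theorem 2.3. For the upper bound, apply Theorem 4.8 with $h=q$ and accuracy $\varepsilon/4$, use Markov's inequality, and enlarge $C(\delta)$. ∎

*Remark* 4.1. For values of $\varphi$, membership tests for $K$ suffice. A comparison $q(v)>y$ is one such test. On $E_j$, bisection therefore gives a nonnegative lower approximation of $q(v)$ with error at most $\varepsilon\alpha_j$ after $O(\log(b/\varepsilon))$ tests. Using it as $h$ changes the integral by at most $\varepsilon\int\max\{q,\alpha\}\,d\sigma\le4\varepsilon\alpha$. The logarithmic factor is absorbed by adjusting $\delta$ and $C(\delta)$.

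## 5. Selected distributions.

Convexity gives $\langle\nabla_zg(x,z),z\rangle\ge-g(x,0)$ whenever $g(x,z)=0$. Hence the integrand in (1.3) satisfies

$$\|G(v)\|\le\rho(v)f_\eta(\rho(v))\,\frac{\|\nabla_xg(x,\rho(v)v)\|}{|g(x,0)|}\qquad(\rho(v)<\infty). \tag{5.1}$$

### 5.1. Gaussian distributions.

Let $\xi\sim\mathcal N(0,I_m)$. The density of $\log\eta$ is proportional to $\exp(mu-e^{2u}/2)$, so (H) holds for $m\ge3$.

**PROPOSITION 5.1.** *Let $g\in\mathcal G_\alpha$. Assume that, for some $M>0$ and $\gamma\ge0$,*

$$\|\nabla_xg(x',z)\|\le M\,|g(x,0)|\,(1+\|z\|)^\gamma$$

*for all $z$ and all $x'$ near $x$. Let $\delta,\varepsilon\in(0,1]$. Then one family of trees gives unbiased estimates of $1-\varphi(x)$ and $\nabla\varphi(x)$ with mean errors at most $\varepsilon\alpha$ and $\varepsilon M\alpha$, respectively. Its expected number of directions is at most*

$$N^{1+\delta}\Big(\frac{m+\log(1/\alpha)}\varepsilon\Big)^{C(\delta,\gamma)}.$$

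*Proof.* Formula (1.3) holds by [17, Theorem 3.10]. From $\int_r^\infty u^{m-1}e^{-u^2/2}du\ge r^{m-2}e^{-r^2/2}$ we get $rf_\eta(r)\le r^2\bar F(r)$. By (5.1),

$$\|G\|\le M\rho^2(1+\rho)^\gamma\bar F(\rho)\qquad\text{on }\{\rho<\infty\}.$$

Markov's inequality gives $\bar F(r)\le2^{m/2}e^{-r^2/4}$. This is at most $\alpha e^{-r^2/8}$ once $r^2\ge8(m+\log(1/\alpha))$. Consequently,

$$\|G\|\le M\Gamma\max\{q,\alpha\},\qquad\Gamma:=C(\gamma)(m+\log(1/\alpha))^{1+\gamma/2}\ge1.$$

Apply Theorem 4.8 with accuracy $\varepsilon/\Gamma$ to $h=q$ and to $h=G/(M\Gamma)$. ∎

If $\alpha$ is fixed and $m\to\infty$, then $R/\sqrt m\to1$ and $\sqrt m\,\zeta_1$ is asymptotically standard normal. Hence $N\to1/\alpha$, and by Theorem 2.3 crude Monte Carlo is optimal in this limit up to a factor depending on $\varepsilon$. The picture changes when $\log(1/\alpha)$ is comparable to $m$.

**THEOREM 5.2.** *Fix $\kappa>0$ and $\varepsilon\in(0,1/5]$. Let $\xi\sim\mathcal N(0,I_m)$ and $\alpha=e^{-\kappa m}$, and let $s>1$ solve $s-1-\log s=2\kappa$. Then*

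$$\lim_{m\to\infty}\frac{\log\operatorname{comp}(\alpha,\varepsilon)}m=\frac12\log\frac s{1+\log s}\ <\ \frac12\log(1+2\kappa)=\lim_{m\to\infty}\frac{\log\operatorname{comp}^{\rm fix}(\alpha,\varepsilon)}m.$$

*The second exponent is attained by independent uniform directions.*

*Proof.* By Cramér's theorem,

$$m^{-1}\log\bar F(\sqrt{ym})\to-\tfrac12(y-1-\log y)\qquad(y>1). \tag{5.2}$$

Thus $R^2/m\to s$, while $\beta^2/m\to2\kappa$. Lemma 4.4(1) gives

$$m^{-1}\log N\to-\tfrac12\log(1-2\kappa/s)=\tfrac12\log\frac s{1+\log s}.$$

The first limit follows from Corollary 4.9 as $\delta\downarrow0$. The strict inequality reads $s<(s-\log s)(1+\log s)$, which is equivalent to $1+\log s<s$.

To bound $\operatorname{comp}^{\rm fix}$ from above, fix $0<\vartheta<\min\{1,2\kappa\}$. Put $r^2:=(1+2\kappa-\vartheta)m$ and $t:=\bar F(r)$. Define $d$ by $\mathbb P(\xi_1>d)=3\alpha$, so that $d^2/m\to2\kappa$. By Proposition 3.2 and the law of large numbers,

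$$\int(q-t)_+\,d\sigma\le3\alpha\,\mathbb P(\xi_2^2+\dots+\xi_m^2\le r^2-d^2)=o(\alpha),$$

uniformly over $\mathcal G_\alpha$. The function $\min\{q,t\}$ has second moment at most $3\alpha t$. The average of $q$ over $J$ independent uniform directions therefore has mean error at most $o(\alpha)+\sqrt{3\alpha t/J}$. For $J:=\lceil200t/(\varepsilon^2\alpha)\rceil$ and large $m$, this is at most $\varepsilon\alpha/4$, which implies (2.1). By (5.2),

$$m^{-1}\log J\to\tfrac12\big(\vartheta+\log(1+2\kappa-\vartheta)\big).$$

Let $\vartheta\downarrow0$.

To bound $\operatorname{comp}^{\rm fix}$ from below, fix $\vartheta>0$ and put $r^2:=(1+2\kappa+\vartheta)m$. Apply Lemma 2.2 with

$$\pi(z):=\langle\theta,z\rangle-\beta+\frac\lambda{2\beta}(\|z\|^2-r^2),\qquad0<\lambda<1.$$

The failure probability of $g_0$ is at most

$$\mathbb Ee^{\beta\pi(\xi)}=(1-\lambda)^{-m/2}\exp\Big(\frac{\beta^2}{2(1-\lambda)}-\beta^2-\frac{\lambda r^2}2\Big).$$

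The logarithm of this bound, divided by $m$, tends to $-\kappa-\lambda\vartheta/2+O(\lambda^2)$. For a small fixed $\lambda$ the bound is thus $o(\alpha)$. For large $m$ and small $\Delta$, the failure probability of $g_1$ lies in $[\alpha,3\alpha]$, and no output is accurate for both functions.

On $W$ we have $\langle\theta,z\rangle>\beta-2\Delta$ and $\|z\|^2<r^2+2\beta\Delta/\lambda$. Directions fixed in advance are independent of a uniformly drawn $\theta$. As in the proof of Theorem 2.3, one of their rays must meet $W$ with probability at least $1/2$. Letting $\Delta\downarrow0$ gives $\operatorname{comp}^{\rm fix}(\alpha,\varepsilon)\ge1/(2c(\beta/r))$. By Lemma 4.4(1), the exponent of this bound is

$$\tfrac12\log\frac{1+2\kappa+\vartheta}{1+\vartheta}.$$

Let $\vartheta\downarrow0$. ∎

### 5.2. Student distributions.

Let $\xi$ have a density proportional to $(1+\|z\|^2/\nu)^{-(m+\nu)/2}$, where $\nu>0$. The density of $\log\eta$ is proportional to $e^{mu}(1+e^{2u}/\nu)^{-(m+\nu)/2}$. It is log-concave, and its logarithmic derivative is at least $-\nu$. Hence (H) holds for $m\ge3$, and

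$$rf_\eta(r)\le\nu\bar F(r). \tag{5.3}$$

For these heavy tails no branching is needed.

**THEOREM 5.3.** *For the Student distribution with $\nu$ degrees of freedom and every closed convex $K$ with $0\in\operatorname{int}K$ and $a<1/2$,*

$$\int q^2\,d\sigma\le C_\nu a^2,\qquad C_\nu:=\frac{2\sqrt\pi\;\Gamma(\nu+\frac12)}{\Gamma(\frac{\nu+1}2)^2}.$$

*No smaller constant is valid in all dimensions. Suppose in addition that $K$ is given by a function $g$ as in section 1, and that $\|\nabla_xg(x',z)\|\le M|g(x,0)|$ for all $z$ and all $x'$ near $x$. Then (1.3) holds and $\int\|G\|^2d\sigma\le C_\nu(\nu Ma)^2$.*

*Proof.* We may assume that $a>0$ and, by Proposition 3.2, that $K=\{z_1\le d\}$ with $d>0$. Put $Y(v):=(v_1)_+^\nu$. Both $q$ and $Y$ are nondecreasing functions of $v_1$ that vanish for $v_1\le0$. By (5.3), $r^\nu\bar F(r)$ is nondecreasing, so $q/Y$ is nonincreasing in $v_1>0$.

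Normalize $q$ and $Y$ to functions $\hat q$ and $\hat Y$ of mean one. Then $\hat q-\hat Y$ has mean zero and changes sign at most once, from plus to minus, while $\hat q+\hat Y$ is nondecreasing. Therefore $\int(\hat q^2-\hat Y^2)\,d\sigma\le0$.

A standard normal variable $X$ has the law of $\zeta_1$ times an independent positive factor. By Jensen's inequality for that factor,

$$\int\hat q^2\,d\sigma\le\int\hat Y^2\,d\sigma\le\frac{\mathbb EX_+^{2\nu}}{(\mathbb EX_+^\nu)^2}=C_\nu.$$

As $d\to\infty$, the function $d^\nu q$ increases to a positive multiple of $Y$. As $m\to\infty$, the moments of $\sqrt m\,(\zeta_1)_+$ tend to those of $X_+$. This proves sharpness.

The last assertion follows from [17, Theorem 4.7], because (5.1) and (5.3) give $\|G\|\le\nu Mq$. ∎

For the Cauchy distribution, $C_1=\pi$. The relative variance of a single direction is then at most $\pi-1$, for every such convex set and in every dimension.

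## 6. Concluding remarks.

Under (H), the single cap in (1.4) determines the worst-case cost of evaluating a convex probabilistic constraint at fixed accuracy $\varepsilon\le1/5$, up to a factor $N^{o(1)}$. The spherical-radial formulae attain this cost when the directions are generated adaptively. For Gaussian vectors with $\log(1/\alpha)$ proportional to $m$, no set of directions fixed in advance does so.

Several questions remain. The constant $C(\delta)$ produced by our proof is large, we do not claim that the dependence on $\varepsilon$ is optimal, and the scheme has not been tested numerically. The lower bounds concern values of $\varphi$ for constraints known only through evaluations, so they leave room for faster methods that use explicit structure. We also do not know whether the factor $N^{o(1)}$ can be reduced to a power of $\log N$, or whether the monotonicity in (H) can be dropped.

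## Appendix.

*Proof of Lemma 4.4.* For every $m\ge2$, the variable $1-\zeta_1^2$ has the beta distribution with parameters $(m-1)/2$ and $1/2$. Rescaling the integral for $2c(s)=\mathbb P(1-\zeta_1^2<1-s^2)$ to the unit interval gives

$$c(s)=\frac12(1-s^2)^{(m-1)/2}\;\mathbb E\,\frac{|\zeta_1|}{\sqrt{\zeta_1^2+s^2(1-\zeta_1^2)}}. \tag{A.1}$$

The expectation is at most one and is nonincreasing in $s$. Recall that $\mathbb E\zeta_1^2=1/m$ and $\mathbb E|\zeta_1|\ge\sqrt{2/(\pi m)}$. By the Cauchy–Schwarz inequality, the expectation in (A.1) is at least

$$\mathbb E\frac{|\zeta_1|}{|\zeta_1|+s}\ge\frac{(\mathbb E|\zeta_1|)^2}{\mathbb E\zeta_1^2+s\,\mathbb E|\zeta_1|}\ge\frac1{\pi/2+s\sqrt{\pi m/2}}.$$

We have $(m-1)s^2\le2D(s)$, and hence $ms^2\le3D(s)$ for $m\ge3$. It follows that

$$c(s)\ge\frac{e^{-D(s)}}{5(1+S(s))}\ge e^{-(S(s)+2)^2}.$$

This proves statement 1.

With $y:=s^2$,

$$S'(s)^2=\frac{m-1}{2(1-y)}\cdot\frac y{-(1-y)\log(1-y)}.$$

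The function $-(1-y)\log(1-y)$ is concave and vanishes at zero, so both factors are nondecreasing. Thus $\tau S'(\tau s)\le S'(s)$, and integration gives statement 2.

Finally, put $y:=s+(1-s)s'$. Then $1-y=(1-s)(1-s')$ and

$$(1+s)(1+s')=1+y+2ss'\le(1+y)e^{2ss'}.$$

Therefore

$$D(y)\le D(s)+D(s')+(m-1)ss'\le(S(s)+S(s'))^2,$$

which is statement 3. ∎
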